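# Exponential lower bounds on branching in column generation for minimum sum-of-squares clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum sum-of-squares clustering (MSSC) asks for a partition of $n$ points into $k$ clusters with the least total squared distance to the centroids. Aloise, Hansen and Liberti solved the auxiliary problem of column generation for MSSC in polynomial time in the plane, and observed that little branching is needed. We show that the branching step is an obstacle which no faster auxiliary algorithm can remove. Take $n$ uniform random points in a square and $10^5\le k\le(1-\delta)n$, with $\delta>0$ fixed. With high probability, the smallest tree that proves optimality with the column generation bound and Ryan–Foster branching has $2^{\Theta(n)}$ leaves. This includes fixed values of $k$, for which MSSC is polynomial. When $k$ and $n/k$ are both large there is a sharp threshold: a fixed relative gap above $5\pi/(9\sqrt3)-1\approx0.77\%$ is certified at the root, while any smaller one needs exponentially many leaves. We also give explicit planar instances with $k=3$ that need exponential trees.

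**Keywords** clustering, sum-of-squares, column generation, branch-and-price, lower bounds

## 1 Introduction

Given $n$ entities located at points of $\mathbb R^s$, MSSC seeks $k$ clusters minimizing the sum of squared distances from the entities to their centroids. For fixed $k$ and $s$ it can be solved in $O(n^{sk+1})$ time [11], but the exact methods used in practice rely on branch-and-bound.

The method of du Merle et al. [6] solves a set partitioning relaxation by column generation. It branches by the rule of Ryan and Foster [17], which puts two entities together in one child and apart in the other. Aloise, Hansen and Liberti [3] showed that in the plane the auxiliary problem at the root reduces to scanning an arrangement of discs, in $O(n^3)$ time. They solved instances with up to 2392 entities, and none of their trees has more than 11 nodes. Sudoso and Aloise [19] accelerated the master problem and reached about 6000 entities. The semidefinite solvers of [2,15] also branch on pairs.

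We ask how far this approach can go if every node is solved at no cost and the pairs are chosen in the best possible way. The answers are as follows.

(i) On every instance with $k\ge2$, a tree with $N$ leaves raises the root bound by at most $50\rho^2\log_2N$. Here $\rho$ is the distance within which each entity finds two units of fractional centers (Theorem 1).

(ii) Some planar instances with $k=3$ need $2^{\Omega(n)}$ leaves (Theorem 2). For $k=2$ the root bound is always exact.

(iii) For uniform random points in a square and $10^5\le k\le(1-\delta)n$, the smallest tree has $2^{\Theta(n)}$ leaves with high probability (Theorem 3). The same holds in every fixed dimension $s\ge2$, with $10^5$ replaced by a constant $k_0(s)$. If $n/k$ is bounded, as in the case $n/k\approx10$ found favourable in [3], the lower bound survives all cuts on a bounded number of entities.

(iv) In the plane, when $k$ and $n/k$ are large, the tree size on these instances jumps from one node to exponential at the tolerance $0.766\ldots\%$ (Theorem 4).

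The closest earlier work is that of Ahn, Cooper, Cornuéjols and Frieze [1] on the discrete $k$-median problem. For random planar points with $k\to\infty$ and $k=o(n/\log n)$, they found a relaxation gap of about $0.3\%$. They also proved nonpolynomial bounds for branch-and-bound under various assumptions. Our computation of the root gap adapts their comparison of discs with hexagons. The new point is the control of branching on pairs, which gives an exponent linear in $n$ even when $k$ stays fixed.

Frieze and Pegden [8] used rare local configurations to bound tree sizes for the random Euclidean travelling salesman problem, and Section 4.2 follows that idea. Regular pentagons give a gap for the $k$-means relaxation in Grandoni et al. [9]. De Rosa, Khajavirad and Wang [4] give a gap example for a weaker relaxation. Lower bounds for general branch-and-bound trees on other problems appear in [5]. We know of no published exponential lower bound for the trees of [3,6,15,19].

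Our exponents are small, so the results do not predict running times for a few thousand entities. They also do not cover other branching rules, or rules that discard feasible partitions by dominance arguments.

Section 2 defines the trees. Section 3 proves the general bound and treats three clusters. Section 4 deals with random points in the plane. Section 5 considers higher dimensions, semidefinite bounds and branching on centers. Section 6 concludes.

## 2 The master problem and its trees

Let $p_1,\dots,p_n\in\mathbb R^s$ and $2\le k\le n$. A cluster $C$ has centroid $y_C$ and cost

$$c_C=\min_y\sum_{i\in C}\|p_i-y\|^2=\frac1{|C|}\sum_{\{i,j\}\subseteq C}\|p_i-p_j\|^2. \tag{1}$$

We use two standard consequences. Merging disjoint clusters $C,C'$ raises the cost by $\frac{|C||C'|}{|C|+|C'|}\|y_C-y_{C'}\|^2$. Making $i\in C$ a singleton, when $|C|\ge2$, lowers it by $\frac{|C|}{|C|-1}\|p_i-y_C\|^2$. The optimal value of MSSC is denoted by $f^*$.

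A *tree* is a binary tree in which each internal node carries a pair of distinct entities. One child requires the two to be *together*, so that a cluster contains both or neither. The other requires them to be *apart*, so that no cluster contains both. Any pair may be used, whether fractional or not. The bound at a node is

$$\min\Big\{\sum_Cc_Cz_C:\ \sum_{C\ni i}z_C=1\ \ \forall i,\quad \sum_Cz_C\le k,\quad z\ge0\Big\}, \tag{2}$$

where $C$ ranges over the nonempty clusters that respect the decisions leading to the node. It is $+\infty$ if (2) is infeasible. This bound is at least as strong as the covering version used in [3].

Let $L_0$ be the bound at the root, and $L(\mathcal T)$ the least bound at a leaf of $\mathcal T$. The tree has *tolerance* $\varepsilon$ if $f^*\le(1+\varepsilon)L(\mathcal T)$. A run of branch-and-price that certifies a relative gap $\varepsilon$ produces such a tree, whatever its heuristics and its order of exploration. Proving optimality means $\varepsilon=0$.

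A *$w$-row cut* at a node is a linear inequality with two properties. It is valid for all partitions feasible at that node, and its coefficient of $z_C$ depends only on $C\cap T$, for some set $T$ of at most $w$ entities. Subset-row inequalities [12] are an example. Cuts are added to (2) only where stated.

## 3 A geometric bound on the effect of branching

A *layout* consists of

- an interval or box $\Omega$ with a uniform measure of total mass $k$;
- a center $y(\omega)\in\mathbb R^s$ for each $\omega\in\Omega$;
- a set $A_i\subseteq\Omega$ of mass 1 for each entity $i$.

Its cost is $\sum_i\int_{A_i}\|p_i-y(\omega)\|^2\,d\omega$.

Let $z_C$ be the mass of those $\omega$ for which $\{i:\omega\in A_i\}=C$. By (1), this is a solution of (2) that costs no more than the layout. It keeps $i,j$ together if $A_i=A_j$, and apart if $A_i\cap A_j=\emptyset$.

The next result shows that a branching decision can be obeyed by moving two entities, while all the centers stay fractional.

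**Proposition 1** *Consider a layout of cost $\Lambda$. Suppose that $\Omega$ is partitioned into finitely many districts, each containing two disjoint sets of mass 1, called seats. Suppose that $\int_S\|p_i-y(\omega)\|^2d\omega\le\Gamma$ whenever $S$ is a seat of a district that meets $A_i$. Then every tree with $N$ leaves satisfies*

$$L(\mathcal T)\le\Lambda+2\Gamma\log_2N.$$

*Proof* We walk from the root to a leaf and modify the layout on the way. At the start every entity is free, and its list $\mathcal D_i$ consists of the districts that meet $A_i$. To *seat* a free entity in $Q\in\mathcal D_i$ is to replace $A_i$ by a seat of $Q$, and $\mathcal D_i$ by $\{Q\}$. This adds at most $\Gamma$ to the cost. Several entities may share a seat, and a seated entity never moves again. At all times $A_i$ lies in the union of the districts of $\mathcal D_i$.

At a node with pair $i,j$, apply the first of the following cases that holds.

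(a) The lists $\mathcal D_i,\mathcal D_j$ are disjoint. Go to the child "apart".

(b) Both entities are seated. Go to "together" if they share a seat, and to "apart" otherwise.

(c) The lists share a district $Q$ and at least one of the entities is free. Go to a child that has at most half of the remaining leaves. Seat the free entity or entities in $Q$ so that the decision of this child holds. This is possible for either child, because $Q$ has two seats.

A decision of type (a) stays satisfied because lists only shrink. The other decisions stay satisfied because they concern seated entities. The final layout therefore gives a feasible solution at the leaf reached. Case (c) occurs at most $\log_2N$ times, and each time it seats at most two entities. □

Take an optimal root solution $z$ with $\sum_Cz_C=k$. One exists because splitting clusters never raises the cost. Let $\rho$ be the least number such that, for every $i$, the clusters with $\|p_i-y_C\|\le\rho$ have total weight at least 2. Let $D$ be the diameter of the data.

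**Theorem 1** *For every instance with $k\ge2$, in any dimension, every tree with $N$ leaves satisfies*

$$L(\mathcal T)\le L_0+\min\{50\rho^2,\,2D^2\}\log_2N.$$

*Proof* Cut $\Omega=[0,k)$ into intervals of lengths $z_C$, with centers $y_C$. Let $A_i$ be the union of the intervals with $i\in C$. This layout costs $L_0$. Using a single district, Proposition 1 applies with $\Gamma=D^2$.

For the other bound, we first claim that $\|p_i-y_C\|\le\rho$ whenever $i\in C$ and $z_C>0$. The clusters containing $i$ have total weight 1, so some cluster $C'\not\ni i$ of positive weight has its centroid within $\rho$ of $p_i$. If the claim failed, moving $i$ from a small fraction of $C$ to the same fraction of $C'$ would lower the cost.

We now group centers as in facility location rounding [18]. Choose a maximal set of entities, called heads, at mutual distances greater than $2\rho$. Put each $\omega$ in the district of a head nearest to $y(\omega)$. All centers within $\rho$ of a head belong to its district. They have mass at least 2, and we choose the two seats among them.

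Let $\omega\in A_i$. Some head is within $2\rho$ of $p_i$, so the head of the district of $\omega$ is within $3\rho$ of $y(\omega)$. The centers in its seats are then within $5\rho$ of $p_i$. Hence Proposition 1 applies with $\Gamma=25\rho^2$. □

In particular, if $D$ is bounded and $L_0=\Omega(n)$, trees with $2^{o(n)}$ leaves improve the root bound only by a factor $1+o(1)$.

### 3.1 Three clusters in the plane

Place the centroid of the data at the origin and let $g(C)=\|\sum_{i\in C}p_i\|^2/|C|$. A solution of (2) then costs $\sum_i\|p_i\|^2$ minus its *gain* $\sum_Cz_Cg(C)$.

For $k=2$ there is no gap. Indeed, let $G$ be the largest gain of a bipartition. The bipartition defined by $C$ has gain $g(C)\,n/(n-|C|)$, so $g(C)\le G(1-|C|/n)$ for every $C$. Every solution of (2) thus has gain at most $G(2-1)=G$.

For $k=3$, put $t$ entities at each vertex of a regular pentagon of circumradius 1, and $6t$ entities at its center.

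**Theorem 2** *For this instance with $n=11t$ and $k=3$, every tree that proves optimality has at least $2^{n/4400}$ leaves. This remains true if each point is moved arbitrarily by at most $10^{-4}$.*

*Proof* Let $\varphi=(1+\sqrt5)/2$. The squared norm of a sum of distinct vertices is 1 for one or four vertices. For two or three vertices it is at most $\varphi^2$, with equality when they are consecutive.

Some optimal partition keeps coincident entities together and has three clusters. Suppose the cluster of the center contains $m$ vertices. The gain divided by $t$ is then at most the following.

| $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| bound | $\frac56\varphi^2$ | $\frac17+\varphi^2$ | $1+\frac58\varphi^2$ | $2+\frac19\varphi^2$ |

The second entry is the largest, so $f^*\ge(5-\frac17-\varphi^2)t$.

Now give weight $1/2$ to the center alone, $2/5$ to each pair of adjacent vertices, and $1/10$ to each such pair joined with the center. This is feasible in (2) and has gain $\frac{17}{16}\varphi^2t$. Hence

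$$\sqrt{f^*/t}>1.49636,\qquad \sqrt{L_0/t}<1.48941.$$

By Minkowski's inequality, the perturbation changes the square root of the cost of any solution of (2) by at most $10^{-4}\sqrt{11t}$. After the perturbation we therefore have $f^*-L_0\ge(1.496^2-1.4898^2)t>0.0185t$, and $D^2<3.62$. Theorem 1 gives $\log_2N\ge0.0185t/7.24>t/400$. □

## 4 Random instances in the plane

In this section the points are independent and uniform in $[0,1]^2$. *With high probability* means with probability $1-e^{-\Omega(n)}$, uniformly over the stated range of $k$. Put

$$h=\frac5{18\sqrt3},\qquad \varepsilon^*=2\pi h-1=\frac{5\pi}{9\sqrt3}-1=0.00766\ldots$$

**Theorem 3** *Fix $\delta>0$. There are $c,\varepsilon>0$ such that, for $10^5\le k\le(1-\delta)n$, the following hold with high probability.*

*(a) Every tree with tolerance $\varepsilon$ has at least $2^{cn}$ leaves.*

*(b) Some tree with at most $55^n$ leaves proves optimality.*

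*If also $k\ge\delta n$, then for each fixed $w$, part (a) holds with all $w$-row cuts added at every node, with $c$ and $\varepsilon$ depending on $\delta$ and $w$.*

**Theorem 4** *Fix $\varepsilon\ge0$ with $\varepsilon\ne\varepsilon^*$. There are $K,c>0$ such that, for $K\le k\le n/K$, the following holds with high probability. If $\varepsilon>\varepsilon^*$, the root alone has tolerance $\varepsilon$. If $\varepsilon<\varepsilon^*$, every tree with tolerance $\varepsilon$ has at least $2^{cn}$ leaves.*

We use Hoeffding's inequality and the bounded differences inequality [13].

### 4.1 Many entities per cluster

**Proposition 2** *For any $n$ points in $[0,1]^2$ and $k\ge10^5$, every tree with $N$ leaves satisfies*

$$L(\mathcal T)\le\frac{n}{2(\sqrt{\pi k}-2)^2}+\frac{14}k\log_2N.$$

*Proof* Let $r=1/(\sqrt{\pi k}-2)$. Take $\Omega=[-r,1+r]^2$ with total mass $k$, and $y(\omega)=\omega$. Let $A_i$ be the disc of radius $r$ about $p_i$. It has mass $k\pi r^2/(1+2r)^2=1$ and contributes $r^2/2$ to the cost.

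As districts take $\lfloor\sqrt{k/2}\rfloor^2$ equal squares. Each has mass at least 2 and diameter at most $2.02/\sqrt k$. Since $r\le0.57/\sqrt k$, Proposition 1 applies with $\Gamma=7/k$. □

We need Fejes Tóth's theorem on sums of moments [7]. Let $Y$ be a set of at most $k$ points and $\psi$ a nondecreasing function. Let $H$ be the regular hexagon of area $1/k$ centered at the origin. Then

$$\int_{[0,1]^2}\psi(\operatorname{dist}(x,Y))\,dx\ \ge\ k\int_H\psi(\|x\|)\,dx. \tag{3}$$

A regular hexagon of area $A$ has second moment $hA^2$ about its center, and squared circumradius less than $0.39A$.

**Proposition 3** *For every $\eta>0$ there is $K$ such that, for $k\le n/K$, with high probability*

$$f^*\ge(h-\eta)\frac nk\qquad\text{and}\qquad L_0\ge\Big(\frac1{2\pi}-\eta\Big)\frac nk.$$

*If also $k\ge K$, then with high probability $f^*\le(h+\eta)n/k$.*

*Proof* Let $\theta>0$ be small in terms of $\eta$. Cut the square into $M^2$ equal cells, where $M=\lceil\sqrt k/\theta\rceil$.

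*Lower bound on $f^*$.* Take $\psi(d)=\min\{d^2,1/k\}$, so that the right side of (3) equals $h/k$. For a fixed $Y$, Hoeffding's inequality gives

$$\sum_i\psi(\operatorname{dist}(p_i,Y))\ge(h-\theta)n/k,$$

except with probability $e^{-2\theta^2n}$. There are $\binom{M^2+k-1}k=e^{O_\theta(k)}$ multisets of $k$ cell midpoints. For large $K$, the inequality therefore holds for all of them with high probability. Moving each optimal centroid to the midpoint of its cell changes each term by at most $2\theta/k$. Thus $f^*\ge(h-3\theta)n/k$.

*Lower bound on $L_0$.* In each cell keep up to $\lceil n/M^2\rceil$ entities and discard the rest. The number of entities in a cell has standard deviation at most $\sqrt n/M$. So the expected number discarded is at most $M\sqrt n$, which is at most $\theta n$ for large $K$. By bounded differences, at most $2\theta n$ are discarded with high probability.

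Put $\lambda_i=r_0^2=1/(\pi k)$ for kept entities, and $\lambda_i=0$ for the others. Comparing each kept entity with the points of its cell gives, for every $y$,

$$\sum_i(\lambda_i-\|p_i-y\|^2)_+\le(n+M^2)\int_{\mathbb R^2}\Big(r_0^2-\big(\|x\|-\tfrac{\sqrt2}M\big)_+^2\Big)_+dx=:\sigma .$$

Here $\sigma=(1+O(\theta))\,n\pi r_0^4/2$. Taking $y=y_C$ shows that $c_C\ge\sum_{i\in C}\lambda_i-\sigma$ for every $C$. Hence

$$L_0\ge\sum_i\lambda_i-k\sigma\ge(1-O(\theta))\frac n{2\pi k}.$$

*Upper bound on $f^*$.* Tile the plane by regular hexagons of area $(1+\theta)/k$. For large $k$, at most $k$ of them meet the square. The squared distance from $p_i$ to the center of its hexagon is at most $1/k$, and its mean is at most $(1+\theta)^2h/k$. Hoeffding's inequality completes the proof. □

*Proof of Theorem 4* For small $\eta$, Proposition 3 puts $f^*/L_0$ below any given number greater than $2\pi h=1+\varepsilon^*$. This settles the case $\varepsilon>\varepsilon^*$.

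By Propositions 2 and 3, a tree with tolerance $\varepsilon$ satisfies

$$\frac{14}n\log_2N\ \ge\ \frac{h-\eta}{1+\varepsilon}-\frac1{2\pi}\Big(1-\frac2{\sqrt{\pi k}}\Big)^{-2}. \tag{4}$$

If $\varepsilon<\varepsilon^*$, the right side exceeds a positive constant for small $\eta$ and large $k$. □

For $k\ge10^5$ we have $(1-2/\sqrt{\pi k})^{-2}<1.0072$. So (4), with $\varepsilon=10^{-4}$ and small $\eta$, also proves Theorem 3(a) for $10^5\le k\le n/K_0$, where $K_0$ is an absolute constant.

### 4.2 Few entities per cluster

When $n/k$ is bounded, the gap comes from isolated odd polygons. Fix an integer $a\ge10$. Let $\phi(j)$ be the optimal cost of $j$ clusters on the vertices of the regular $(2a+1)$-gon of side 1, and let $\Delta_j=\phi(j)-\phi(j+1)$.

Vertices two steps apart are at squared distance $d^2\in[3.91,4]$. Three consecutive vertices cost $u=(2+d^2)/3\in[1.97,2]$, and no triple costs less.

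**Proposition 4** *We have $\phi(a+1)=a/2$ and $\phi(a)=(a-1)/2+u$. Moreover*

$$\Delta_j\ge2.44\ \ (j<a),\qquad 1.47\le\Delta_a\le1.5,\qquad \Delta_j=\tfrac12\ \ (a<j\le2a).$$

*Proof* By (1), $c_C\ge(|C|-1)/2$, with equality for single vertices and for edges. This gives $\phi(j)=(2a+1-j)/2$ for $j>a$.

Among $a$ clusters, one has $m\ge3$ vertices. At least $\binom{m-1}2$ of its pairs are not adjacent, so its cost exceeds $(m-1)/2$ by at least $(d^2-1)/3=u-1$. Hence $\phi(a)\ge(a+1)/2+u-1$. One consecutive triple and $a-1$ edges attain this value.

Now let $j<a$ and take an optimal partition into $j$ clusters. A cluster of four vertices has diameter at least 2.9, and a larger one has diameter at least 3.7. If there is such a cluster, making the vertex farthest from its centroid a singleton saves at least $\min\{\frac43\cdot1.45^2,\ 1.85^2\}>2.44$.

Otherwise all clusters have at most three vertices, so $3j\ge2a+1$. Such clusters satisfy

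$$c_C\ge(u-\tfrac12)|C|-(2u-\tfrac32),$$

with equality for arcs of two or three vertices. Since $2(j+1)\le2a+1\le3(j+1)$, the polygon can be cut into $j+1$ such arcs. Therefore $\Delta_j\ge2u-\frac32\ge2.44$. □

**Proposition 5** *Fix $\delta>0$ and $w$. There are $c,\varepsilon>0$ such that, for $\delta n\le k\le(1-\delta)n$, with high probability every tree with tolerance $\varepsilon$ has at least $2^{cn}$ leaves, even with all $w$-row cuts added at every node.*

*Proof* Rescale the square to side $\sqrt n$ and let $a=\max\{10,w\}$. Fix an optimal partition $\mathcal P$. Almost surely it has exactly $k$ clusters. All constants below depend only on $\delta$ and $w$, and $n$ is large.

*Step 1: clusters have bounded diameter.* At least $k/2$ clusters have at most $2/\delta$ entities. After any one cluster $C$ is excluded, two of these still have centroids at distance $O(\delta^{-1/2})$. Merging them costs at most a constant $B\ge1$. By optimality, no entity of $C$ is farther than $\sqrt B$ from $y_C$, since it could otherwise be made a singleton at a profit. Thus all clusters have diameter at most $W=2\sqrt B$, and $f^*\le Bn$.

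*Step 2: splitting saves a constant amount.* Call an entity *lonely* if no other lies within $d_0=\sqrt{\delta/(4\pi)}$ of it. The expected number of entities that are not lonely is at most $\delta n/4$. Moving one point changes this number by $O(1)$, so it is at most $\delta n/2$ with high probability.

At least $n-k\ge\delta n$ entities lie in clusters that are not singletons, and so at least $\delta n/2$ of them are lonely. By Step 1, each cluster holds $O(1)$ lonely entities. Hence $\Omega(n)$ clusters have diameter greater than $d_0$. Each can be split in two with a saving of at least $b=d_0^2/4$.

*Step 3: there are many isolated polygons.* A *scale* is a number $\ell$ with $\ell^2=1.05^m\,b/2\le B$ for some integer $m\ge0$. A *ring* of scale $\ell$ is a set of $2a+1$ entities, one within $\tau$ of each vertex of a regular $(2a+1)$-gon of side $\ell$, with no other entity within $W$ of them. Choose the constant $\tau>0$ so small that, at every scale, each cluster in a ring costs within $0.01\ell^2/(2a+1)$ of its cost in the exact polygon.

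Pack the square with $\Omega(n)$ cells of large constant side, and divide them evenly among the finitely many scales. With probability bounded away from zero, a given cell contains a ring of its scale near its middle and no other entity. By bounded differences, with high probability there are at least $\kappa n$ such rings of each scale, for a constant $\kappa>0$. We consider only these rings. By Step 1, each is a union of clusters of $\mathcal P$, and it is optimally partitioned for its number of clusters.

*Step 4: the number of clusters in a ring.* A *reduction* of $\mathcal P$ either merges two clusters, or repartitions one ring optimally with one cluster fewer. Let $\sigma$ be the least cost increase of a reduction. Step 1 gives $\sigma\le B$. A reduction involves at most $2a+1$ clusters, so it can be combined with a split from Step 2. Optimality of $\mathcal P$ then gives $\sigma\ge b$.

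Fix a cheapest reduction and discard the at most two rings that it touches. In any other ring, removing a cluster costs at least $\sigma$, by definition. Adding a cluster saves at most $\sigma$, by optimality.

Choose scales $\ell_1,\ell_2$ with

$$2\le\sigma/\ell_1^2<2.1,\qquad 1\le\sigma/\ell_2^2<1.05.$$

In a ring of scale $\ell$, passing from $j$ to $j+1$ clusters saves $\Delta_j\ell^2$, up to an error of $0.02\ell^2$. By Proposition 4, every remaining ring of scale $\ell_1$ has exactly $a$ clusters, and every one of scale $\ell_2$ has exactly $a+1$.

*Step 5: a cheaper fractional solution.* Form at least $\kappa n-2$ disjoint couples, each with one ring of scale $\ell_1$ and one of scale $\ell_2$. In both rings of each couple, replace the clusters by all the edges of the polygon, each with weight $1/2$. The total weight on the couple is still $2a+1$.

The first ring saves at least $(u-\frac34-0.02)\ell_1^2\ge1.2\ell_1^2$. The second loses at most $0.27\ell_2^2<0.6\ell_1^2$. So each couple saves at least $0.6\ell_1^2\ge0.3b$.

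*Step 6: the walk.* Descend the tree. If the two entities at a node do not lie in the same fractional ring, the current solution satisfies one of the two decisions, and we follow it.

Otherwise, go to a child that has at most half of the remaining leaves. Replace the fractional solution on this ring by a partition into $a$ clusters that obeys the decision, and on its partner by any partition into $a+1$ clusters. No earlier decision concerns two entities of one of these rings, so all earlier decisions still hold. The cost rises by at most a constant $\Gamma$.

We reach a leaf with a feasible solution $z$ of cost at most

$$f^*-0.3b(\kappa n-2)+\Gamma\log_2N. \tag{5}$$

*Step 7: cuts.* Let $|T|\le w$. Each fractional ring has an entity $v\notin T$. Write the ring in cyclic order as $v,v_1,\dots,v_{2a}$, and consider its two partitions

$$\{v,v_1,v_2\},\{v_3,v_4\},\dots,\{v_{2a-1},v_{2a}\}\qquad\text{and}\qquad\{v,v_1\},\{v_2,v_3\},\dots,\{v_{2a}\}.$$

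They have $a$ and $a+1$ clusters. In every fractional couple, use the first on the ring of scale $\ell_1$ and the second on its partner. Then do the reverse. This gives two partitions into $k$ clusters, both feasible at the leaf. Their average gives each trace $C\cap T$ the same total weight as $z$ does. Hence $z$ satisfies every $w$-row cut.

So (5) bounds $L(\mathcal T)$ in the presence of the cuts. A tree with tolerance $\varepsilon$ has $L(\mathcal T)\ge f^*-\varepsilon Bn$. Taking $\varepsilon=0.1b\kappa/B$ gives $\log_2N=\Omega(n)$. □

Proposition 5, with $\min\{\delta,1/K_0\}$ in place of $\delta$, completes the proof of Theorem 3(a). It also proves the statement on cuts.

### 4.3 A matching upper bound

*Proof of Theorem 3(b)* A square grid of centers shows that $f^*\le2n/k$. Call a partition of $\{1,\dots,t\}$ *cheap* if it has at most $k$ clusters and costs at most $2n/k$.

For a cluster of $m$ entities,

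$$e^{-kc_C}=\frac{km}\pi\int_{\mathbb R^2}\prod_{i\in C}e^{-k\|p_i-y\|^2}dy.$$

Integrating over $m-1$ of the points and then over $y$ gives $\mathbb E\,e^{-kc_C}\le m(\pi/k)^{m-1}\le(2\pi/k)^{m-1}$. By Markov's inequality, a given partition of $\{1,\dots,t\}$ into $j\le k$ clusters is cheap with probability at most $e^{2n}(2\pi/k)^{t-j}$. There are at most $\binom tjk^{t-j}$ such partitions. For each $t$, the expected number of cheap partitions is thus at most $e^{2n}(1+2\pi)^n\le54^n$.

Build a tree by inserting the entities in order. Once the partition of $\{1,\dots,t\}$ is determined, branch on entity $t+1$ against one member of each cluster in turn, until it joins one or is apart from all.

At a node that determines a partition of $\{1,\dots,t\}$, the bound is at least the cost of that partition. It is infinite if there are more than $k$ clusters. Stop at such a node when its bound is at least $f^*$, which always holds for $t=n$. Only cheap partitions are extended, each in at most $k+1$ ways. The expected number of leaves is at most $(n+1)^2\,54^n$, and Markov's inequality concludes. □

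## 5 Extensions

### 5.1 General Euclidean space

**Theorem 5** *For each fixed $s\ge2$ there is $k_0(s)$ such that Theorem 3 holds for uniform points in $[0,1]^s$, with $k_0(s)$ in place of $10^5$ and with the other constants, including 55, depending also on $s$.*

*Proof* Let $r_0$ be the radius of a ball of volume $1/k$. We first prove a substitute for (3). There is $\gamma_s>0$ such that, for large $k$ and any $k$ centers,

$$\int_{[0,1]^s}\min\{d_1(x)^2,4r_0^2\}\,dx\ \ge\ \Big(\frac s{s+2}+\gamma_s\Big)r_0^2. \tag{6}$$

Here $d_1(x)\le d_2(x)$ denote the distances from $x$ to the two nearest centers.

Rescale so that $r_0=1$, and put $e=(\min\{d_1^2,4\}-1)_++(1-d_2^2)_+$. Then

$$\min\{d_1(x)^2,4\}\ge1-\sum_y(1-\|x-y\|^2)_++e(x),$$

where $y$ runs over the centers. The sum has mean at most $2/(s+2)$ over the cube. The function $e$ is nonnegative and 6-Lipschitz. So (6) follows if every ball of radius 4 contains a point with $e\ge0.08$.

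Suppose instead that $d_1<1.04$ and $d_2^2>0.92$ throughout such a ball. Take a center $y$ within 1.04 of its middle. The sphere of radius 1.1 about $y$ is covered by closed balls of radius 1.04 about the other centers. No single one covers it, and the sphere is connected, so some point $x$ of it lies in two of them. Three centers are then within 1.1 of $x$, and two of these are within $1.1\sqrt3$ of each other. At their midpoint $d_2^2\le0.9075$, a contradiction. This proves (6).

Now repeat the first part of the proof of Proposition 3, with $\psi(d)=\min\{d^2,4r_0^2\}$ and $\lceil1/(\theta r_0)\rceil^s$ cells. For large $k$ and $n/k$, it gives $f^*\ge(\frac s{s+2}+\frac{\gamma_s}2)nr_0^2$ with high probability.

In Proposition 2, use balls of mass 1 and $\lfloor(k/2)^{1/s}\rfloor^s$ cubic districts. The layout costs $(\frac s{s+2}+o(1))nr_0^2$ as $k\to\infty$, and $\Gamma=O(r_0^2)$. This proves the lower bound when $k$ and $n/k$ exceed suitable constants.

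The proof of Proposition 5 applies in a cube of side $n^{1/s}$, with the polygons parallel to a fixed plane. Only the constants change.

For the upper bound, use $f^*\le sn/k^{2/s}$ and $\mathbb E\exp(-k^{2/s}c_C)\le((2\pi)^{s/2}/k)^{|C|-1}$ in Section 4.3. □

### 5.2 Semidefinite bounds

Theorem 3(a) also holds when (2) is replaced by the Peng–Wei relaxation [14] with the pair, triangle and clique inequalities of [15].

We may first assume that the leaf solution built above has total weight exactly $k$. In Proposition 5 it already does. In Proposition 2 we may assume $2\log_2N\le n-k$, as otherwise the tree is already exponential. The "together" decisions then leave at least $k$ classes. Moving towards the partition into these classes brings the weight to $k$ without raising the cost.

Now put $Z=\sum_Cz_C\mathbf 1_C\mathbf 1_C^{\mathsf T}/|C|$. This matrix is positive semidefinite and nonnegative, with unit row sums and trace $k$. By (1) it has the same cost as $z$. Each term of the sum satisfies the branching equations and the pair and triangle inequalities.

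For a set $Q$ of $k+1$ entities,

$$\sum_Cz_C\binom{|C\cap Q|}2\ge\sum_Cz_C(|C\cap Q|-1)=1.$$

With high probability the clusters used have at most $n-k+1$ entities, because their diameters are small. The clique inequality $\sum_{\{i,j\}\subseteq Q}Z_{ij}\ge1/(n-k+1)$ follows.

### 5.3 Branching on centers

For $k=o(n)$, the difficulty of certifying a fixed positive tolerance is due to the branching rule. Branching on centers, as done with a different bound in [10], avoids it.

Use the $M^2$ cells of Proposition 3. Let a column consist of a possibly empty cluster, a cell and a center in that cell, with cost measured from this center. Require total weight $k$, and branch until the weight of every cell is fixed at an integer. There are $e^{O_\theta(k)}$ outcomes, whatever $n$ is.

In each outcome at most $k$ cells are used. Moving all centers to cell midpoints shows, by Minkowski's inequality, that its bound $L$ satisfies

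$$\sqrt L\ge\sqrt{f^*}-\theta\sqrt{n/k}.$$

By Proposition 3, this certifies tolerance $O(\theta)$ on random planar instances with high probability. The auxiliary problem remains polynomial: for each region of the disc arrangement of [3] and each cell, project the centroid of the corresponding cluster onto the cell.

## 6 Conclusions

Ryan–Foster branching raises the column generation bound for MSSC by at most a squared length of the instance each time the tree doubles. On uniform random points in a square with $10^5\le k\le(1-\delta)n$, this forces $2^{\Omega(n)}$ leaves with high probability, and $2^{O(n)}$ leaves suffice. Faster solution of the master and auxiliary problems, better heuristics and better choices of pairs cannot change this order of growth. The small trees reported in [3] therefore do not persist on large uniform instances.

Two questions remain. We have not determined the least $k$ for which uniform points in a square force exponential trees; it lies between 3 and $10^5$. We also do not know whether cuts on a bounded number of entities can close the gap $\varepsilon^*$ when $n/k\to\infty$.
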